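# A Matching-and-Mixing Rule for Correlation Splitting: Upper and Lower Bounds for Distributionally Robust Multi-Item Newsvendor Problems with Factor Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation splitting approximates the NP-hard mean–covariance robust newsvendor problem with a conditional value-at-risk objective by keeping only the covariances inside clusters of items. With $n$ items and clusters of size $m\le\log_2 n$, the approximation has polynomial size. We ask how the clusters should be chosen and how small the optimality gap can be. We assume that demand has $k\le m$ common factors, that item-specific noise has at most a fraction $s$ of each item's standard deviation, and that the price-weighted standard deviations have a bounded coefficient of variation across items. First, we give a randomized rule that matches similar items into groups and then mixes the groups. Its expected normalized gap is $O(\sqrt{k/m}+\sqrt s\,(k/m)^{1/4})$. Second, for $k\ge m^\gamma$ with fixed $\gamma>0$ and large $m$, we construct instances on which no partition improves this order. Hence splitting with $m=\lfloor\log_2 n\rfloor$ can be made asymptotically exact over all such instances if and only if $k=o(\log n)$. Third, in the range of the lower bound, the best rule that uses only marginal information has a worst-case gap of order $\sqrt{k/m}+s$. Every deterministic rule of this kind, including sorting by variance, can leave a constant gap with just two factors.

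**Key words:** distributionally robust optimization; multi-item newsvendor; conditional value-at-risk; correlation splitting; factor model

## 1. Introduction

A retailer with a large assortment commits to its orders before it sees demand, often knowing little beyond means and covariances. The distributionally robust newsvendor model protects against every distribution with these moments (Scarf 1957). With correlated items and a conditional value-at-risk (CVaR) objective, the model is NP-hard (Hanasusanto et al. 2015).

Liu et al. (2026) propose *correlation splitting* as a remedy. The items are partitioned into clusters, and the covariances between clusters are discarded. This gives a conservative semidefinite program whose size is exponential only in the cluster size $m$, and hence polynomial when $m\le\log_2 n$. They form the clusters by sorting items by variance, and they ask which other features of an instance determine the quality of a partition.

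A user of the method needs to know whether the gap closes as the clusters grow, and which items belong together. We answer both questions for factor models of demand. Suppose there are $k$ common factors, and that item-specific noise has at most a fraction $s$ of each item's standard deviation. Suppose also that the price-weighted standard deviations have a bounded coefficient of variation.

The gap then has two sources. A cluster may be an unrepresentative sample of the assortment, which lets the adversary tailor the factor distribution to it. In addition, item-specific noise is only *uncorrelated* with the factors. Inside a small cluster, the adversary can make it a harmful nonlinear function of them. The first loss calls for diverse clusters, whereas the second is controlled by placing similar items together.

Our first contribution is a rule that balances these requirements. It matches similar items into groups and deals the groups to clusters at random. Its guarantee holds for all critical ratios and all levels of risk aversion.

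Our second contribution is a lower bound that holds for every partition, however it is computed. It matches the guarantee up to a constant when $k$ is at least a fixed power of $m$ and $m$ is large.

Our third contribution is to determine, in the same range, what is lost by forming clusters without looking at correlations. We also show that sorting by price-weighted standard deviation is nearly the best such rule on average when correlations and critical ratios are exchangeable and no item is large. This accounts for the advantage of the variance-based rule in the experiments of Liu et al. (2026). Table 1 summarizes the worst-case results.

**Table 1.** Best worst-case normalized gap for $m^\gamma\le k\le m\le\log_2n$ and large $m$. Constants depend on $\gamma$ and on the coefficient-of-variation bound.

| Class of clustering rules | Order of the gap | Attained by |
|---|---|---|
| All rules | $\sqrt{k/m}+\sqrt s\,(k/m)^{1/4}$ | Matching and mixing |
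| Marginal information only | $\sqrt{k/m}+s$ | Random splitting |
| Marginal information only, deterministic | $1$ | Any rule |

*Structure of the paper.* Section 2 discusses related work. Section 3 states the model and reduces it to a problem about the factors. Section 4 presents the new rule and the lower bound. Section 5 studies rules based on marginal information, and Section 6 concludes. The proofs are in Appendix EC.1.

## 2. Literature Review

Our work draws on two streams of literature.

The first concerns moment-based models with partial dependence information. Hanasusanto et al. (2015) and Natarajan and Teo (2017) derive exact formulations and semidefinite approximations for the multi-item newsvendor. Doan and Natarajan (2012) and Padmanabhan et al. (2021) study information given on disjoint blocks, taking the blocks as input. Agrawal et al. (2012) bound the cost of assuming independence. Cheramin et al. (2022) and Jiang et al. (2026) reduce the dimension of the uncertainty, and Li et al. (2026) study ordering under a single common shock.

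The closest work is Liu et al. (2026), whose model and approximation we use. They give exactness conditions, a gap bound expressed through an optimal solution, and a two-cluster result in which the variances of one cluster vanish. To our knowledge, earlier work gives neither a rate in the cluster size for this approximation nor a matching lower bound over all partitions.

The second stream supplies ideas and tools. Making each part of a partition resemble the whole is known as anticlustering (Papenberg and Klau 2021), and Narayanan et al. (2021) use random partitions for large allocation problems. Our sampling estimate uses the contraction method (Ledoux and Talagrand 1991, Meir and Zhang 2003) and is akin to the approximation of zonoids (Bourgain et al. 1989). Our lower bound adapts the greedy method for beating a random assignment on parity constraints (Håstad and Venkatesh 2004, Barak et al. 2015). It also uses the optimal linear coupling of Olkin and Pukelsheim (1982). The new elements are the loss caused by item-specific noise, its trade-off with sampling error, and instances on which no partition avoids both.

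## 3. Model Formulation and Reduction to the Factors

*Notation.* Let $N=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean. A subscript $S\subseteq N$ restricts a vector or matrix to $S$. A random vector is *isotropic* if it has mean zero and identity covariance. Probability spaces may always be extended by independent randomization.

### 3.1. The Model and the Splitting Gap

Item $i$ has price $p_i$, cost $c_i\in(0,p_i)$, and critical ratio $\beta_i=1-c_i/p_i$. An order $y\in\mathbb R^n$ earns $\pi(y,d)=\sum_i(p_i\min\{y_i,d_i\}-c_iy_i)$ under demand $d$. Let $\mathscr F$ contain all distributions on $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma\succeq0$. The standard deviations are $\sigma_i>0$, and the correlation matrix is $C$.

For $\eta\in(0,1]$, the CVaR of profit is the infimum of $\mathbb E[\pi\mid A]$ over events $A$ of probability $\eta$. The full-information value is

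$$\Pi=\sup_y\inf_{F\in\mathscr F}\mathrm{CVaR}_{\eta,F}(\pi(y,d)).$$

An *$m$-partition* $\mathcal P=\{N_1,\dots,N_R\}$ has clusters of at most $m$ items. The splitting value $\underline\Pi(\mathcal P)\le\Pi$ is defined in the same way, with covariances prescribed only inside clusters. An optimal order of the splitting model guarantees at least $\underline\Pi(\mathcal P)$ in the full model. Upper bounds on $\Pi-\underline\Pi(\mathcal P)$ therefore also bound the suboptimality of that order.

Put $w_i=p_i\sigma_i$ and $W=\sum_iw_i$, and define

$$\operatorname{gap}(\mathcal P)=\frac{\sqrt\eta\,(\Pi-\underline\Pi(\mathcal P))}{W},\qquad \rho=\frac{\sqrt n\,\|w\|}{W}\ge1 .$$

Here $\rho^2-1$ is the squared coefficient of variation of the $w_i$.

We call an instance a *$(k,s)$-factor instance*, for $k\ge 1$ and $s\in[0,1]$, if

$$C=UU^\top+\operatorname{diag}(s_1^2,\dots,s_n^2),\qquad U\in\mathbb R^{n\times k},\quad 0\le s_i\le s.$$

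The rows $u_i$ of $U$ are the loadings, and $\|u_i\|^2+s_i^2=1$. This is an assumption on the covariance matrix alone. The ambiguity set is unchanged.

### 3.2. Decomposition and Stability

Set $x_i=(\mu_i-d_i)/\sigma_i$ and $a_i=(\mu_i-y_i)/\sigma_i$. Then $\pi(y,d)=(p-c)^\top\mu-L_N(a,x)$, where

$$L_S(a,x)=\sum_{i\in S}w_i\big[\beta_ia_i+(x_i-a_i)^+\big].$$

The *cost of uncertainty* of a set $S$ is

$$V(S)=\inf_a\sup_{x,A}\mathbb E[L_S(a,x)\mid A].$$

The supremum is over $x$ with mean zero and covariance $C_S$, and over events $A$ of probability $\eta$.

**Lemma 1.** *(a) $\Pi=(p-c)^\top\mu-V(N)$ and $\underline\Pi(\mathcal P)=(p-c)^\top\mu-\sum_rV(N_r)$.*

*(b) $\sqrt{2/\pi}\,\sum_{i\in S}w_i\min\{\beta_i,1-\beta_i\}\le\sqrt\eta\,V(S)\le\sum_{i\in S}w_i$.*

Liu et al. (2026) prove the decomposition in part (a) for singleton clusters. Part (b) gives $0\le\operatorname{gap}(\mathcal P)\le1$. If the critical ratios are bounded away from 0 and 1, it also shows that the gap is, up to a constant, the relative error in the cost of uncertainty.

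**Lemma 2.** *Let two instances share $w$ and $\eta$. Suppose their critical ratios are $\beta,\beta'$ and their correlation matrices are $BB^\top,B'B'^\top$, where $B$ and $B'$ have the same shape and rows $b_i,b_i'$. Then, for every $S$,*

$$\sqrt\eta\,|V(S)-V'(S)|\le\sum_{i\in S}w_i\Big(\|b_i-b_i'\|+\sqrt{|\beta_i-\beta_i'|}\Big).$$

This suggests measuring the dissimilarity of two items in a factor instance by

$$\operatorname{dist}(i,j)=\|(u_i,s_i)-(u_j,s_j)\|+\sqrt{|\beta_i-\beta_j|}.$$

### 3.3. Eliminating the Item-Specific Noise

For $\omega\ge0$, let

$$H_\omega(z)=\max_{0\le\theta\le1}\{\theta z+\omega\theta(1-\theta)\}.$$

This is the smoothing of $z^+$ in the manner of Huber (1964). It equals $(z+\omega)^2/(4\omega)$ for $|z|<\omega$ and $z^+$ otherwise.

Let $\mathcal G$ be the set of conditional laws of an isotropic $f\in\mathbb R^k$ given an event of probability $\eta$. This set is convex, and $\mathbb E_G[ff^\top]\preceq I/\eta$ for $G\in\mathcal G$. With the convention $0/0=0$, define

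$$\Phi_i(a_i,\omega_i,G)=\beta_ia_i+\frac{s_i^2}{4\eta\omega_i}+\mathbb E_G\,H_{\omega_i}(u_i^\top f-a_i).$$

Suppose the items are divided into *types*, with $(u_i,s_i,\beta_i)$ constant on each type. Call $(a,\omega)$ *admissible* if it is constant on each type, $\omega\ge0$, and $\omega_i>0$ whenever $s_i>0$.

**Proposition 1.** *(a) The infimum of $\sup_{G\in\mathcal G}\sum_{i\in N}w_i\Phi_i(a_i,\omega_i,G)$ over admissible $(a,\omega)$ is at most $V(N)$.*

*(b) For every admissible $(a,\omega)$ and every $S\subseteq N$,*

$$V(S)\le\sup_{G\in\mathcal G}\sum_{i\in S}w_i\Phi_i(a_i,\omega_i,G)+\frac1{\sqrt\eta}\sum_{\text{types }T}s_T\|w_{S\cap T}\|,$$

*where $s_T$ is the noise level of type $T$.*

The two terms in part (b) correspond to the two sources of the gap. The first is close to a proportional share of the expression in part (a) when $S$ is representative of $N$. The second is small when each type present in $S$ appears many times.

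## 4. The Matching-and-Mixing Rule and Performance Guarantees

### 4.1. The Rule and Its Gap Bound

**Algorithm 1 (Matching and mixing).**

*Input:* a factor model, a cluster size $m$, a tolerance $\delta\in(0,1]$, and a group size $g\le m$.

1. While some item is unassigned, choose one as a leader. Form a type from all unassigned items within dissimilarity $\delta$ of it.
2. Cut each type into groups of $g$ items, with at most one smaller group.
3. Place the groups in an array with $h=\lfloor m/g\rfloor$ rows and as few columns as possible. Fill vacant positions with empty groups.
4. Permute each row uniformly and independently. Return the columns as clusters.

The algorithm takes $O(n^2k)$ arithmetic operations. Write

$$\mathcal E(k,m,s)=\sqrt{k/m}+\sqrt s\,(k/m)^{1/4}.$$

**Theorem 1.** *Consider a $(k,s)$-factor instance with arbitrary prices, costs, and $\eta$.*

*(a) Algorithm 1 finds $J\le(5/\delta)^{k+3}$ types. If $n\ge m(J+1)$, then*

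$$\mathbb E\operatorname{gap}(\mathcal P)\le2\delta+\rho\Big(s\sqrt{2/g}+4\sqrt{kg/m}\Big).$$

*(b) Let $k\le m\le\log_2n$. With $\delta=\sqrt{k/m}$ and $g=\max\{1,\lceil s\sqrt{m/k}\,\rceil\}$,*

$$\mathbb E\operatorname{gap}(\mathcal P)\le6\rho\,\mathcal E(k,m,s).$$

Part (a) displays the trade-off. Larger groups average out the noise, but leave room for fewer groups in each cluster.

The factor model is used only to choose the clusters. The splitting model is solved with the actual within-cluster covariances, so its bound is valid for every $C$. If $C=BB^\top$ and the algorithm is given a factor approximation $B'B'^\top$, then by Lemma 2 the guarantee increases by at most $2\sum_iw_i\|b_i-b_i'\|/W$.

### 4.2. A Lower Bound for Every Partition

One might hope to remove the fourth root by a more careful design. The next theorem rules this out.

**Theorem 2.** *For every $\gamma\in(0,1]$ there are $c_\gamma>0$ and $m_\gamma$ with the following property. Let $m\ge m_\gamma$, $m^\gamma\le k\le m\le\log_2n$, $s\in[0,1]$, and $\eta\in(0,1]$. Then there is a $(k,s)$-factor instance with $w_i=1$ and $\beta_i=1/2$ for all $i$ such that*

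$$\operatorname{gap}(\mathcal P)\ge c_\gamma\,\mathcal E(k,m,s)\qquad\text{for every $m$-partition }\mathcal P.$$

In the proof, each noisy item carries a parity constraint on the factors that the covariance matrix does not restrict. These constraints are placed on the edges of an expanding graph. If a cluster concentrates on few edges, the adversary can satisfy unusually many of them. If it spreads over many edges, it holds few items from each, and the adversary can exploit the noise.

Since $\gamma$ is arbitrary, the exponent $1/4$ of $m$ cannot be improved even at the price of a polynomial factor in $k$. The two theorems also locate the limit of splitting with logarithmic clusters.

**Corollary 1.** *Let $m=\lfloor\log_2n\rfloor$ and $k=k(n)$, and fix $s\in[0,1]$ and $\rho_0\ge1$. The supremum of $\min_{\mathcal P}\operatorname{gap}(\mathcal P)$ over $(k,s)$-factor instances with $\rho\le\rho_0$ tends to zero if and only if $k=o(\log n)$.*

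## 5. Splitting Rules Based on Marginal Information

Call a rule *blind* if it chooses an $m$-partition, possibly at random, without seeing $C$. It may use $k$, $s$, $\eta$, and all prices, costs, means, and variances. The variance-based rule is blind. So is *random splitting*, by which we mean Steps 3 and 4 of Algorithm 1 applied to singleton groups.

**Theorem 3.** *Let $n\ge m$, and let $\mathcal P$ be produced by random splitting.*

*(a) For a $(k,s)$-factor instance,*

$$\mathbb E\operatorname{gap}(\mathcal P)\le\min\big\{s+3\rho\sqrt{k/m},\ 15\rho\,m^{-1/(k+5)}\big\}.$$

*(b) For an arbitrary $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and every $1\le k\le n$,*

$$\mathbb E\operatorname{gap}(\mathcal P)\le3\rho\sqrt{k/m}+5\rho\Big(\frac1n\sum_{j>k}\lambda_j\Big)^{1/2}.$$

Random splitting thus converges for each fixed $k$ and bounded $\rho$, but with noise its guarantee deteriorates quickly as $k$ grows. Every blind rule suffers a similar deterioration.

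**Theorem 4.** *Fix $\eta$, a blind rule, and marginal data with $w_i=1$ and $\beta_i=1/2$ for all $i$.*

*(a) Let $m^\gamma\le k\le m\le\log_2n$, with $m$ sufficiently large in terms of $\gamma\in(0,1]$. For each $s$, some $(k,s)$-factor instance has $\mathbb E\operatorname{gap}\ge c_\gamma'(\sqrt{k/m}+s)$, where $c_\gamma'>0$ depends only on $\gamma$.*

*(b) Let $k\ge2\log_2m+5$ and $m\le\log_2n$, with $m$ sufficiently large. Some $(k,1)$-factor instance has $\mathbb E\operatorname{gap}\ge c'(\log m)^{-5/2}$, where $c'>0$ is absolute.*

*(c) If the rule is deterministic and $n\ge600m$, some $(2,0)$-factor instance has $\operatorname{gap}\ge1/40$.*

For example, take $k=\lceil\sqrt m\rceil$ and $s=1$. Every blind rule leaves a constant gap on some instance, whereas Algorithm 1 achieves $O(\rho\,m^{-1/8})$ on all of them.

Sorting does have a justification on average.

**Proposition 2.** *Fix $w$ and $n\ge m$. Suppose $(C,\beta)$ is random, with a law invariant under relabeling of the items. Sort the items by decreasing $w_i$ and form consecutive clusters of size $m$. The expected gap of this partition exceeds that of any $m$-partition chosen independently of $(C,\beta)$ by at most $m\max_iw_i/W$.*

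The instances of Liu et al. (2026) satisfy this assumption and have equal prices, so sorting by $w_i$ is their rule. Theorem 4(c) shows what can happen when variances are related to loadings.

## 6. Conclusions

Under factor demand, a good cluster combines many groups, each consisting of a few similar items. With bounded $\rho$, this design has the best possible worst-case order when $m^\gamma\le k\le m\le\log_2n$ and $m$ is large. In that range, marginal information cannot achieve the same order once $s$ is much larger than $\sqrt{k/m}$.

The results identify rates. Their constants are too conservative to be informative at the cluster sizes used in current computations, and we report no experiments. The lower bounds concern the value certified by splitting, rather than the true performance of its order. The exact rate for fixed $k$, the best dependence on $\rho$, and the effect of nonnegative demand support remain open.

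## EC.1. Technical Proofs

We use two facts throughout. First, if $\mathbb P(A)=\eta$, then

$$\big(\mathbb E[|Z|\mid A]\big)^2\le\mathbb E[Z^2\mid A]\le\mathbb E[Z^2]/\eta.\tag{EC.1}$$

Second, every $x$ with mean zero and covariance $BB^\top$ equals $Bz$ for some isotropic $z$. Indeed, take $z=B^\dagger x+(I-B^\dagger B)z'$, where $B^\dagger$ is the pseudoinverse and $z'$ is an independent standard normal vector.

### EC.1.1. Proof of Lemma 1

The first identity is the change of variables in Section 3.2. For the second, fix $a$. A feasible pair $(x,A)$ for the splitting model restricts to a feasible pair for each cluster.

Conversely, take feasible pairs $(x^r,A_r)$ for the clusters, and draw a single event $A$ of probability $\eta$. On $A$, draw each $x^r$ from its law given $A_r$. Off $A$, draw it from its law given the complement of $A_r$. This preserves the law of every pair. The supremum therefore separates across clusters, and so does the infimum over $a$.

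The upper bound in part (b) follows from $a=0$ and (EC.1). For the lower bound, take any $x$ with $\mathbb E[xx^\top]=C_S$. Let $x'=\pm x\mathbf 1_A/\sqrt\eta$, where the uniform sign, the event $A$, and $x$ are independent. This vector is feasible, and it is symmetric given $A$. Hence

$$\mathbb E[\beta_ia_i+(x_i'-a_i)^+\mid A]=\mathbb E[(1-\beta_i)(x_i'-a_i)^++\beta_i(a_i-x_i')^+\mid A].$$

Symmetry also gives $\mathbb E[|x_i'-a_i|\mid A]\ge\mathbb E[|x_i'|\mid A]$. Therefore

$$\sqrt\eta\,V(S)\ge\sum_{i\in S}w_i\min\{\beta_i,1-\beta_i\}\,\mathbb E|x_i|.\tag{EC.2}$$

Taking $x$ normal completes the proof. ∎

### EC.1.2. Proof of Lemma 2

Fix $a$, and obtain $a'$ by projecting each $a_i$ onto $[-M_i,M_i]$. The projection increases $\beta_ia_i+(x_i-a_i)^+$ by at most $(|x_i|-M_i)^+\le x_i^2/(4M_i)$. For $a_i>M_i$ this is immediate. For $a_i<-M_i$, write the expression as $x_i-(1-\beta_i)a_i+(a_i-x_i)^+$.

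Let $(x',A)$ be feasible for the second instance. Write $x_i'=b_i'^\top z$ with $z$ isotropic, and put $x_i=b_i^\top z$. Then $(x,A)$ is feasible for the first instance, and

$$L_S'(a',x')\le L_S(a,x)+\sum_{i\in S}w_i\Big(|x_i-x_i'|+\frac{x_i^2}{4M_i}+M_i|\beta_i-\beta_i'|\Big).$$

Apply (EC.1) and choose $M_i=(4\eta|\beta_i-\beta_i'|)^{-1/2}$, omitting the projection when $\beta_i=\beta_i'$. Take the supremum over $(x',A)$ and the infimum over $a$. Exchanging the instances gives the other inequality. ∎

### EC.1.3. Proof of Proposition 1

**Proof of part (a).** Fix $a$ and $G\in\mathcal G$, realized by $(f,A)$. Put $z_i=u_i^\top f-a_i$. Set $\omega_i=0$ if $s_i=0$. Otherwise choose $\omega_i$, by continuity, so that

$$\mathbb E_G(\omega_i^2-z_i^2)^+=s_i^2/\eta.$$

Then $s_i^2/\eta\le\omega_i^2\le3/\eta+2a_i^2$. Thus $\omega$ lies in a compact box that does not depend on $G$.

On $A\cap\{|z_i|<\omega_i\}$, let $x_i-a_i$ take the values $\pm\omega_i$ with conditional mean $z_i$. Elsewhere let $x_i=u_i^\top f$. Make these choices independently across items given $(f,\mathbf 1_A)$. The residuals $x_i-u_i^\top f$ are conditionally centered, are conditionally independent, and have variances $s_i^2$. Hence $x$ has mean zero and covariance $C$.

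Where $x_i$ is randomized, the conditional mean of $(x_i-a_i)^+$ is

$$\frac{\omega_i+z_i}2=H_{\omega_i}(z_i)+\frac{\omega_i^2-z_i^2}{4\omega_i}.$$

It follows that $\mathbb E[L_N(a,x)\mid A]=\sum_iw_i\Phi_i(a_i,\omega_i,G)$. The worst-case cost of $a$ is therefore at least $\sup_G\min_\omega\sum_iw_i\Phi_i$, with the minimum over the box.

The function is convex and continuous in $\omega$ on a compact convex set, and affine in $G$ on a convex set. By the minimax theorem of Fan (1953), the minimum and supremum can be exchanged. Finally, $\Phi_i$ is jointly convex in $(a_i,\omega_i)$. Replacing these pairs by their $w$-weighted averages within each type makes them admissible and does not increase the sum for any $G$. Taking the infimum over $a$ proves the claim.

**Proof of part (b).** For $\omega>0$, the derivative $H_\omega'$ takes values in $[0,1]$ and is $1/(2\omega)$-Lipschitz. Hence

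$$(z+\Delta)^+\le H_\omega(z+\Delta)\le H_\omega(z)+H_\omega'(z)\Delta+\frac{\Delta^2}{4\omega}.$$

For feasible $(x,A)$, write $x_i=u_i^\top f+s_i\varepsilon_i$ with $(f,\varepsilon)$ isotropic. Let $G$ be the law of $f$ given $A$. By (EC.1),

$$\mathbb E[L_S\mid A]\le\sum_{i\in S}w_i\Phi_i(a_i,\omega_i,G)+\sum_{i\in S:\,s_i>0}w_is_i\,\mathbb E\big[H_{\omega_i}'(u_i^\top f-a_i)\,\varepsilon_i\mid A\big].$$

The derivative is the same random variable for all items of a type $T$. Their contribution to the last sum is at most

$$s_T\,\mathbb E\Big[\Big|\sum_{i\in S\cap T}w_i\varepsilon_i\Big|\ \Big|\ A\Big]\le\frac{s_T\|w_{S\cap T}\|}{\sqrt\eta}.\qquad∎$$

### EC.1.4. Proofs of Theorems 1 and 3

We first record a sampling estimate.

**Lemma EC.1.** *Let $\varphi_1,\dots,\varphi_h$ be independent random functions on $\mathbb R^k$, each with finitely many realizations. Suppose $|\varphi_j(f)-\varphi_j(f')|\le L_j|u_j^\top(f-f')|$, where $L_j$ and $u_j$ depend on the realization and $\|u_j\|\le1$. Then*

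$$\mathbb E\sup_{G:\ \mathbb E_G\|f\|^2\le\Lambda}\mathbb E_G\sum_j(\varphi_j-\mathbb E\varphi_j)(f)\le2\Big(\Lambda\sum_j\mathbb EL_j^2\Big)^{1/2}.$$

*Proof.* Let $\epsilon_j$ be independent uniform signs. For $b>0$, subtract and add $b\|f\|^2$, and then symmetrize. This bounds the left side by

$$b\Lambda+2\,\mathbb E\sup_f\Big\{\sum_j\epsilon_j\varphi_j(f)-\frac b2\|f\|^2\Big\}.$$

The contraction inequality of Meir and Zhang (2003) states that, for any function $q$,

$$\mathbb E_\epsilon\sup_f\Big\{q(f)+\sum_j\epsilon_j\varphi_j(f)\Big\}\le\mathbb E_\epsilon\sup_f\Big\{q(f)+\sum_j\epsilon_j\psi_j(f)\Big\}$$

whenever $|\varphi_j(f)-\varphi_j(f')|\le|\psi_j(f)-\psi_j(f')|$ for all $j,f,f'$. With $\psi_j(f)=L_ju_j^\top f$, our supremum becomes $\|\sum_j\epsilon_jL_ju_j\|^2/(2b)$. The resulting bound is at most $b\Lambda+\sum_j\mathbb EL_j^2/b$. Minimize over $b$. ∎

**Step 1: A bound for any array.** Suppose each item is within dissimilarity $\delta$ of the leader of its type, and each group lies inside a type. Give every item the parameters $(u,s,\beta)$ of its leader. By Lemma 2 with $B=(U,\operatorname{diag}(s_i))$, this changes the gap of every partition by at most $2\delta$.

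In the rounded instance, fix an admissible $(a,\omega)$, and let the array have $R$ columns. A given cluster receives one uniformly chosen group from each row, independently across rows. Each group contributes to $\sum_iw_i\Phi_i$ the $G$-expectation of a function of the form in Lemma EC.1, with $L_j$ equal to the group's total weight. By Cauchy–Schwarz, $\sum_j\mathbb EL_j^2\le g\|w\|^2/R$. Taking $\Lambda=k/\eta$ gives

$$\mathbb E\sup_G\sum_{i\in N_r}w_i\Phi_i\le\frac1R\sup_G\sum_{i\in N}w_i\Phi_i+2\|w\|\sqrt{\frac{kg}{\eta R}}.$$

Sum over $r$ and apply Proposition 1(b). Then take the infimum over $(a,\omega)$ using Proposition 1(a). For the original instance, we obtain

$$\mathbb E\operatorname{gap}\le2\delta+\frac1W\,\mathbb E\sum_{r,T}s_T\|w_{N_r\cap T}\|+2\rho\sqrt{\frac{kgR}n}.\tag{EC.3}$$

At most $R\min\{h,J\}$ of the sets $N_r\cap T$ are nonempty. By Cauchy–Schwarz, the middle term is at most

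$$s\rho\sqrt{R\min\{h,J\}/n}.\tag{EC.4}$$

**Step 2: The number of types.** Distinct leaders have dissimilarity greater than $\delta$. Cover $[0,1]$ by $\lceil4/\delta^2\rceil$ intervals of length $\delta^2/4$. If two leaders have critical ratios in the same interval, their unit vectors $(u_i,s_i)$ are more than $\delta/2$ apart. By comparing volumes, each interval contains at most $(1+4/\delta)^{k+1}$ leaders. Hence $J\le(5/\delta)^{k+3}$.

**Step 3: Theorem 1.** If $n\ge m(J+1)$, then $Rh\le n/g+J+h\le2n/g$. Also $h\ge m/(2g)$. Substitution in (EC.3) and (EC.4) proves part (a).

Part (b) is trivial for $m\le36k$, because the gap is at most 1. For $m>36k$,

$$\log_2J\le2k\log_2(25m/k)\le0.55m,\qquad\log_2(2m)\le0.18m.$$

Thus $m(J+1)\le2^m\le n$, and part (a) applies. The choice of $g$ gives $s/\sqrt g\le\sqrt s\,(k/m)^{1/4}$ and $\sqrt{kg/m}\le\mathcal E(k,m,s)$. Part (b) follows.

**Step 4: Theorem 3.** Now $g=1$ and $R\le2n/m$, so the last term of (EC.3) is at most $3\rho\sqrt{k/m}$. Since the groups are singletons, the analysis may use any choice of types.

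With singleton types and $\delta=0$, the middle term is $\sum_iw_is_i/W\le s$. This gives the first bound in part (a). For the second, take $\delta=5m^{-1/(k+5)}$, noting that the bound is trivial if $\delta>1$. The types of Algorithm 1 then satisfy $\max\{J,k\}/m\le m^{-2/(k+5)}$. Apply (EC.3) and (EC.4).

For part (b), let $UU^\top$ consist of the $k$ leading spectral components of $C$. Put $s_i^2=(C-UU^\top)_{ii}$. Apply Lemma 2 to $B=(U,(C-UU^\top)^{1/2})$ and $B'=(U,\operatorname{diag}(s_i))$, whose rows differ by at most $2s_i$ in norm. Together with (EC.3) for singleton types, this gives

$$\mathbb E\operatorname{gap}\le3\rho\sqrt{k/m}+5\sum_iw_is_i/W.$$

Finish with Cauchy–Schwarz and $\sum_is_i^2=\sum_{j>k}\lambda_j$. ∎

### EC.1.5. The Instances for the Lower Bounds

In this subsection and the next two, $w_i=1$ and $\beta_i=1/2$. Put $v(S)=2\sqrt\eta\,V(S)$. By Lemma 1 and (EC.2),

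$$\operatorname{gap}(\mathcal P)=\frac{\sum_rv(N_r)-v(N)}{2n},\qquad v(S)\ge\sum_{i\in S}\mathbb E|x_i|\ \text{ whenever }\ \mathbb E[xx^\top]=C_S.\tag{EC.5}$$

**Items.** Fix an odd $t\ge3$ and a noise level $0\le s\le t^{-3/4}/4$. Put $\lambda=\sqrt{(1-s^2)/(4t+1)}$.

A *cell* is a tuple $(j_0,\dots,j_t)$ of distinct factors. A *core item* of this cell, with sign pattern $\tau\in\{\pm1\}^{t+1}$, has noise level $s$ and loading given by

$$Z=u^\top f=\lambda\Big(\tau_0f_{j_0}+2\sum_{l=1}^t\tau_lf_{j_l}\Big).$$

An *anchor* has no noise and has $u^\top f=\pm f_j$ for one factor $j$. Each core item is accompanied by two anchors, of opposite signs, for each of its $t+1$ factors.

We use $M$ cells that are *separated*: the set $\{j_1,\dots,j_t\}$ of one cell is not contained in any other cell. Let $n_0=(2t+3)2^{t+1}M$, and assume $n\ge n_0$. Each cell receives $Q=2^{t+1}\lfloor n/n_0\rfloor$ core items.

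- In a *full instance*, these are spread equally over all sign patterns.
- In a *half instance*, each cell has a prescribed parity $\prod_l\tau_l$, and they are spread equally over the patterns of that parity.

Since $t+1$ is even, the loadings sum to zero in both cases. We then add fewer than $n_0$ further anchors to reach exactly $n$ items. Note that

$$n/2\le(2t+3)MQ\le n.\tag{EC.6}$$

**Baseline.** Let $f$ be uniform on $\{\pm1\}^k$, and put $X=\sum_{l\ge1}\tau_lf_{j_l}$. Then

$$\operatorname{sign}Z=\operatorname{sign}X,\qquad|Z|=\lambda\big(2|X|+\tau_0f_{j_0}\operatorname{sign}X\big)\in\{\lambda,3\lambda,\dots\}.\tag{EC.7}$$

The top Fourier coefficient of the majority of $t$ signs has absolute value $\kappa=2^{1-t}\binom{t-1}{(t-1)/2}$ (O'Donnell 2014, Theorem 5.19). Moreover,

$$P:=\mathbb P(|Z|=\lambda)=2^{-t}\binom{t}{(t-1)/2},\qquad\frac1{2\sqrt t}\le P\le\kappa\le\frac12.$$

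The bound on $s$ gives $s^2\le P\lambda^2$. Hence $\omega:=\sqrt{\lambda^2+s^2/P}$ lies in $[\lambda,\sqrt2\lambda]$.

Let $\Psi(z)=2H_\omega(z)-z$. This function is even and convex, equals $|z|$ for $|z|\ge\omega$, and has derivative $z/\omega$ on $[-\omega,\omega]$. Direct calculation gives

$$\bar v:=\mathbb E|Z|+P(\omega-\lambda)=\mathbb E\Psi(Z)+\frac{s^2}{2\omega}=\mathbb E[Z\Psi'(Z)]+\frac{s^2}\omega.\tag{EC.8}$$

Let $v_0(S)$ be the additive function that counts $\bar v$ for each core item and 1 for each anchor.

**Lemma EC.2.** *A full instance satisfies $v(N)\le v_0(N)+3\sqrt{n_0n}$. For some choice of parities, the half instance satisfies the same bound with the additional term $2Q\sqrt{kM}$.*

*Proof.* Apply Proposition 1(b) with $a=0$, with $\omega_i=\omega/\sqrt\eta$ for core items, and with $\omega_i=0$ for anchors. Rescale $f$ by $\sqrt\eta$.

There are at most $2^{t+1}M$ noisy types, so the noise term contributes at most $2\sqrt{n_0n}$ to $v(N)$. The terms linear in $f$ cancel, except for those of the added anchors, which contribute at most $n_0$. Thus

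$$v(N)\le\sup_{\mathbb E[ff^\top]\preceq I}\mathbb E\Big[\sum_{\text{core}}\Big(\Psi(u_i^\top f)+\frac{s^2}{2\omega}\Big)+\sum_{\text{anchors}}|u_i^\top f|\Big]+3\sqrt{n_0n}.\tag{EC.9}$$

Put $\Delta_j=|f_j|-1$. Since $\mathbb Ef_j^2\le1$, we have $\mathbb E\Delta_j\le-\mathbb E\Delta_j^2/2\le 0$.

Let $F_e(f)$ be the average of $\Psi(u^\top f)$ over all sign patterns of cell $e$. This function is convex and even in each coordinate. Its partial derivatives at the all-ones vector $\mathbf 1$ are therefore nonnegative. The derivative $\Psi'$ is $1/\omega$-Lipschitz, and cross terms cancel when we average over the signs. Hence

$$F_e(f)=F_e(\mathbf 1+\Delta)\le F_e(\mathbf 1)+\nabla F_e(\mathbf 1)^\top\Delta+\frac{4\lambda^2}{2\omega}\sum_{j\in e}\Delta_j^2.$$

As $2\lambda^2/\omega\le2\lambda\le1$, it follows that $\mathbb EF_e(f)\le F_e(\mathbf 1)+\sum_{j\in e}\mathbb E\Delta_j^2$. The anchors accompanying one core item fall short of their baseline by at least $\sum_{j\in e}\mathbb E\Delta_j^2$. By (EC.8), $F_e(\mathbf 1)+s^2/(2\omega)=\bar v$. The supremum in (EC.9) is therefore at most $v_0(N)$ for a full instance.

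For a half instance, choose the parities independently and uniformly. The expression in (EC.9) then has the full-instance expression as its mean. For fixed $(\tau_1,\dots,\tau_t)$, the parity of each cell determines $\tau_0$. Apply Lemma EC.1 to the $M$ resulting functions $Q\Psi(u^\top f)$, with $L_j=Q$ and $\Lambda=k$. Averaging over $(\tau_1,\dots,\tau_t)$ shows that the expected supremum is at most $v_0(N)+2Q\sqrt{kM}$. ∎

For a set $S$, let $n_e$ be the number of its core items in cell $e$.

**Lemma EC.3.** *In either kind of instance, $v(S)\ge v_0(S)+\frac14s\kappa^{3/2}\sum_e\sqrt{n_e}$.*

*Proof.* Let $f$ be uniform on $\{\pm1\}^k$, and set $x_i=u_i^\top f$ for anchors. If $s=0$, do the same for core items and use (EC.5). Assume $s>0$.

For the core items in $S$, take signs $\zeta_i$ that are independent given $f$ and have conditional means $\Psi'(Z_i)$. Their expected conditional variance is

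$$\nu^2:=P(1-\lambda^2/\omega^2)=s^2/\omega^2\le\kappa/2.$$

Let $\zeta^\perp=\zeta-\mathbb E[\zeta f^\top]f$. For a set $I$ of factors, let $\hat\zeta_I$ be the vector of Fourier coefficients at $I$ of the functions $\Psi'(Z_i)$. Then

$$\Gamma:=\mathbb E[\zeta^\perp\zeta^{\perp\top}]=\nu^2\,\mathrm{Id}+\sum_{|I|\ne1}\hat\zeta_I\hat\zeta_I^\top\succ0.$$

Set $x=Z+s\,\Gamma^{-1/2}\zeta^\perp$ on the core items. The coordinates of $\Gamma^{-1/2}\zeta^\perp$ are orthonormal and orthogonal to $f$, so $\mathbb E[xx^\top]=C_S$. By (EC.8),

$$\sum_{\text{core}}\mathbb E|x_i|\ge\sum_{\text{core}}\mathbb E[x_i\zeta_i]=(\bar v-s\nu)\sum_en_e+s\operatorname{tr}\Gamma^{1/2}.$$

Take $I=\{j_1,\dots,j_t\}$ for a cell $e$. By separation, $\hat\zeta_I$ vanishes outside that cell. The functions $\Psi'(Z)$ and $\operatorname{sign}Z$ differ only on $\{|Z|=\lambda\}$, and there by $1-\lambda/\omega$. Each entry of $\hat\zeta_I$ inside the cell therefore has absolute value at least

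$$\kappa-P(1-\lambda/\omega)\ge\kappa\lambda/\omega\ge\kappa/\sqrt2.$$

Keep only these vectors, which have disjoint supports, in the expression for $\Gamma$. Monotonicity of the trace of the square root gives

$$\operatorname{tr}\Gamma^{1/2}-\nu\sum_en_e\ge\sum_e\Big(\sqrt{\nu^2+n_e\kappa^2/2}-\nu\Big)\ge\frac{\kappa^{3/2}}4\sum_e\sqrt{n_e}.$$

The last step uses $\sqrt{\nu^2+n_e\kappa^2/2}+\nu\le2\sqrt{n_e\kappa}$ for $n_e\ge1$. Apply (EC.5). ∎

### EC.1.6. Proofs of Theorem 2 and Corollary 1

Fix an odd $t\ge3+2/\gamma$. All constants below depend only on $t$. We may assume that $s$ is at most a small constant $\bar s\le t^{-3/4}/4$, because replacing $s$ by $\min\{s,\bar s\}$ changes $\mathcal E$ by a bounded factor.

**Step 1: The cells.** Let $q=\lfloor k/(t+1)\rfloor$, so that $k\le2(t+1)q$ for large $m$. Use factors $f_{l,\ell}$ with *class* $l\in\{0,\dots,t\}$ and index $\ell\in\{1,\dots,q\}$. Any remaining factors have zero loadings.

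Take a bipartite multigraph with $q$ vertices on each side and $M=qD$ edges, where $D$ will be chosen later. An edge from left vertex $\ell$ to right vertex $\ell'$ gives the cell

$$(f_{0,\ell},\,f_{1,\ell},\,f_{2,\ell'},\,f_{3,\ell'},\,f_{4,\ell_4},\dots,f_{t,\ell_t}).$$

Different edges receive different tags $(\ell_4,\dots,\ell_t)$. This is possible if $M\le q^{t-3}$, and it makes the cells separated. We use the half instance of Lemma EC.2.

**Step 2: Exploiting the parities.** For a set $S$ and a vertex $\ell$, write $e\sim\ell$ when edge $e$ meets $\ell$, and put $\mathcal N_\ell=(\sum_{e\sim\ell}n_e^2)^{1/2}$. We claim that, for a constant $c_0>0$,

$$v(S)-v_0(S)\ge c_0\max\Big\{s\sum_e\sqrt{n_e},\ \sum_\ell\mathcal N_\ell\Big\}.\tag{EC.10}$$

The first bound is Lemma EC.3. For the second, it suffices to treat the sum over left vertices. The same argument applies to right vertices after exchanging classes $0,1$ with classes $2,3$.

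Let $\chi_e$ be the product of all factors of cell $e$, and let $\chi_e'$ be the product of those in classes $2,\dots,t$. By (EC.7), the Fourier coefficient of $|Z_i|$ at $\chi_e$ is $\lambda\kappa\theta_e$. The sign $\theta_e$ is the same for all items of the cell, since they share a parity. For each left vertex, define

$$Y_\ell=\sum_{e\sim\ell}n_e\theta_e\chi_e'.$$

Let all factors outside class 1 be independent uniform signs. Given these, draw independent signs $z_\ell$ with means $\frac12\operatorname{sign}Y_\ell$, where $\operatorname{sign}0=0$. Set $f_{1,\ell}=z_\ell f_{0,\ell}$.

Negating any one of the classes $2,\dots,t$ negates $Y_\ell$. Hence $\mathbb Ez_\ell=0$. Class 0 is independent of the $z_\ell$ and of classes $2,\dots,t$ jointly, so $f$ is isotropic.

Now consider a nonempty product of factors from a cell $e\sim\ell$. Its mean is zero unless it contains both $f_{0,\ell}$ and $f_{1,\ell}$. If it contains both, the sign symmetry shows that its mean is zero unless it also contains every other factor of the cell. The factors of the cell therefore have density $1+\alpha_e\chi_e$ with respect to the uniform law, where

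$$\alpha_e=\tfrac12\mathbb E[\chi_e'\operatorname{sign}Y_\ell].$$

The $\chi_e'$ are distinct characters, so Bessel's inequality gives $\sum_{e\sim\ell}\alpha_e^2\le1/4$. A polynomial $Y$ of degree at most $t$ in independent uniform signs satisfies $\mathbb E|Y|\ge\mathrm e^{-t}(\mathbb EY^2)^{1/2}$ (O'Donnell 2014, Theorem 9.22). Consequently,

$$\sum_{e\sim\ell}n_e\theta_e\alpha_e=\tfrac12\mathbb E|Y_\ell|\ge\tfrac12\mathrm e^{-t}\mathcal N_\ell,\qquad\sum_{e\sim\ell}n_e|\alpha_e|\le\tfrac12\mathcal N_\ell.\tag{EC.11}$$

It remains to add the noise. For a core item in cell $e$, the probability $P_i=\mathbb P(|Z_i|=\lambda)$ satisfies $|P_i-P|\le P|\alpha_e|\le P/2$. On this event, let $x_i$ take the values $\pm\sqrt{\lambda^2+s^2/P_i}$ with conditional mean $Z_i$, independently across items given $f$. Otherwise, and for anchors, let $x_i=u_i^\top f$. Then $\mathbb E[xx^\top]=C_S$, and for core items

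$$\mathbb E|x_i|=\mathbb E|Z_i|+\phi(P_i),\qquad\phi(p):=\sqrt{p^2\lambda^2+ps^2}-p\lambda.$$

Writing $\omega_p=\sqrt{\lambda^2+s^2/p}$, we have

$$0\le\phi'(p)=\frac{(\omega_p-\lambda)^2}{2\omega_p}\le\frac{s^2}{2p\lambda}.$$

Thus $|\phi(P_i)-\phi(P)|\le s^2|\alpha_e|/\lambda$. Since $\phi(P)=P(\omega-\lambda)$, we obtain

$$\mathbb E|x_i|\ge\bar v+\lambda\kappa\theta_e\alpha_e-s^2|\alpha_e|/\lambda.$$

By (EC.5) and (EC.11),

$$v(S)-v_0(S)\ge\tfrac12\big(\lambda\kappa\mathrm e^{-t}-s^2/\lambda\big)\sum_{\ell\text{ left}}\mathcal N_\ell.$$

For small enough $\bar s$, this proves (EC.10). The constant $c_0$ does not depend on the graph or the parities.

**Step 3: The graph.** Choose $\xi\in(0,1)$ so that $c_0/(2\sqrt\xi)\ge1+2\sqrt{2t+2}$, and put $\xi_0=\xi^3/100$. If $\xi D\ge4$, there is a graph with the following property:

> Every set of at most $\xi_0M$ edges can be assigned to endpoints so that no vertex receives more than $\xi D$ edges.

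To see this, choose the endpoints of all edges independently and uniformly. It suffices that every nonempty set of at most $\xi_0M$ edges have a vertex of degree between 1 and $\xi D$. We can then assign the edges at that vertex, delete them, and repeat.

A violating set spans some number $j$ of vertices and has more than $\xi Dj/2$ edges. Hence $j\le2\xi_0q/\xi$. The number of edges inside a fixed set of $j$ vertices is binomial, with mean at most $Dj^2/(4q)$. The Chernoff and union bounds show that a violation of size $j$ has probability at most

$$\Big(\frac{2\mathrm eq}j\Big)^j\Big(\frac{\mathrm ej}{2\xi q}\Big)^{\xi Dj/2}\le\Big(\frac{\mathrm e^3j}{2\xi^2q}\Big)^j\le\Big(\frac{\mathrm e^3}{100}\Big)^j\le4^{-j}.$$

These probabilities sum to less than 1, so the graph exists.

**Step 4: Every cluster exceeds its baseline.** Put

$$\delta=\max\{\sqrt{k/m},\ \sqrt s\,(k/m)^{1/4}\}\le1,\qquad D=\lceil K/\delta^2\rceil,$$

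where $K\ge4/\xi$ is a large constant. Then $M\le2Km$. For large $m$, both $M\le q^{t-3}$ and $n\ge n_0$ hold, and $n_0=O(m)$.

Let $|S|\le m$. Call a cell *heavy* if $n_e\ge n_*:=m/(\xi_0M)$, and *light* if $0<n_e<n_*$. There are at most $\xi_0M$ heavy cells. Step 3 and Cauchy–Schwarz give

$$\sum_\ell\mathcal N_\ell\ge\frac1{\sqrt{\xi D}}\sum_{e\text{ heavy}}n_e.$$

For light cells, note that $n_*\le2(t+1)m/(\xi_0kD)$.

- If $\delta^2=k/m$, then $n_*\le2(t+1)/(\xi_0K)\le1$ for large $K$. There are no light cells.
- Otherwise $m/k=s^2/\delta^4\le s^2D^2/K^2$, so $n_*\le s^2\xi D$ for large $K$. Each light cell then satisfies $s\sqrt{n_e}\ge n_e/\sqrt{\xi D}$.

Either the heavy or the light cells hold at least half of the core items of $S$. By (EC.10),

$$v(S)-v_0(S)\ge\frac{c_0}{2\sqrt{\xi D}}\sum_en_e.$$

**Step 5: The gap.** Sum this inequality over the clusters of any $m$-partition, and subtract the bound in Lemma EC.2. Since $2Q\sqrt{kM}\le2MQ\sqrt{(2t+2)/D}$, the choice of $\xi$ and (EC.6) give

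$$\operatorname{gap}(\mathcal P)\ge\frac{MQ}{2n\sqrt D}-\frac32\sqrt{\frac{n_0}n}\ge\frac\delta{4(2t+3)\sqrt{2K}}-O\big(\sqrt{m/n}\big).$$

We have $\delta\ge\mathcal E/2$, $\delta\ge m^{-1/2}$, and $n\ge2^m$. The last term is therefore negligible for large $m$. This proves Theorem 2.

For Corollary 1, Theorem 1(b) applies when $k=o(m)$. Otherwise $k/m$ is bounded away from zero along a subsequence. On that subsequence, apply Theorem 2 with $\min\{k,m\}$ factors, $s=0$, and $\gamma=1/2$. ∎

### EC.1.7. Proof of Theorem 4

**Proof of parts (a) and (b).** Suppose $\binom{k-1}t\ge m$. Take $M=m$ cells with $j_0=1$ and with distinct sets $\{j_1,\dots,j_t\}\subseteq\{2,\dots,k\}$. These cells are separated. Use the full instance, and label its items by a uniformly random permutation.

The partition is independent of this permutation, so two given items share a cluster with probability at most $m/n$. By (EC.6), a core item shares its cluster with another core item of its cell with probability at most $Qm/n\le1/9$. Each core item that does not do so contributes 1 to $\sum_e\sqrt{n_e}$ for its cluster. Lemmas EC.2 and EC.3 give

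$$\mathbb E\operatorname{gap}\ge\frac{s\kappa^{3/2}}{18(2t+3)}-\frac32\sqrt{\frac{n_0}n}.\tag{EC.12}$$

Some fixed labeling attains at least this average.

For part (a), if $s<\sqrt{k/m}$, use Theorem 2. Otherwise fix an odd $t\ge3+2/\gamma$, and apply (EC.12) with noise level $\min\{s,t^{-3/4}/4\}$. The first term is at least a constant times $s\ge m^{-1/2}$, and the second is $O(\sqrt{m2^{-m}})$.

For part (b), take an odd $t\in[\log_2m,\log_2m+2)$ and $s=t^{-3/4}/4$. Then $\binom{k-1}t\ge\binom{2t}t\ge m$, and $n_0=O(m^2\log m)$. The first term of (EC.12) is at least a constant times $t^{-5/2}$, and the second is negligible.

**Proof of part (c).** The partition is determined by the marginal data. Take three unit vectors in $\mathbb R^2$ that sum to zero. Process the clusters one at a time, giving all items of a cluster the loading that has so far been assigned to the fewest items. The three final counts differ by at most $m$.

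Items in a cluster are perfectly correlated. Taking them equal to a common uniform sign in (EC.5) gives $\sum_rv(N_r)\ge n$.

All but at most $2m$ items can be arranged in triples containing one item with each loading. On a triple, $\sum u_i^\top f=0$ and

$$\sum|u_i^\top f|=2\max_i|u_i^\top f|\le2\|f\|.$$

Proposition 1(b) with $a=\omega=0$ gives

$$v(N)\le\sup_{\mathbb E[ff^\top]\preceq I}\sum_i\mathbb E\big[|u_i^\top f|+u_i^\top f\big]\le\frac{2\sqrt2}3n+4m.$$

The gap is thus at least $\frac12-\frac{\sqrt2}3-\frac{2m}n\ge\frac1{40}$. ∎

### EC.1.8. Proof of Proposition 2

After the substitution $b_i=w_ia_i$, the loss is $\sum_i[\beta_ib_i+(w_ix_i-b_i)^+]$. It is jointly convex and positively homogeneous in $(w,b)$. Hence $V$ is convex and positively homogeneous in $w\ge0$, and an item of weight zero has no effect.

For $z\in\mathbb R_+^m$, let $\psi(z)$ be the expected value of $\sqrt\eta\,V$ for a cluster with weights $z$, padded with zeros if necessary. By invariance under relabeling, $\psi$ is well defined and symmetric. Let $\bar z$ be the average entry of $z$. Averaging over permutations gives $\psi(z)\ge\bar z\,\psi(\mathbf 1)$. Every competing partition therefore has expected total at least $W\psi(\mathbf 1)/m$.

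On the other hand, subadditivity and Lemma 1(b) give

$$\psi(z)\le z_{\min}\psi(\mathbf 1)+\sum_i(z_i-z_{\min})\le\bar z\,\psi(\mathbf 1)+m(z_{\max}-z_{\min}).$$

For the sorted partition, the differences $z_{\max}-z_{\min}$ sum to at most $\max_iw_i$. Sum over the clusters and divide by $W$. ∎
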